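# A Ridge Regression Law for the Clustering Behavior of Deep Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Restrict the squared error of a polynomial neural network to a random $k$-dimensional plane of parameters. We determine the size of every complex critical value of this function, at any depth, for all hidden widths larger than $k$, and for every training dataset. Up to a factor that depends on neither the data nor the widths, the critical values are given by kernel ridge regression, with the ridge set to each of the $k+1$ largest eigenvalues of the kernel. Their multiplicities are binomial. This explains the clusters that Pollaci (2023) found for shallow networks with one input. We then solve his problem of extending the clustering theorem to deep networks, and determine exactly when the resulting growth rates decide whether a target is representable.

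## 1. Introduction

Random planes in parameter space are used both to draw loss landscapes (Li et al., 2018b) and to train networks with few degrees of freedom (Li et al., 2018a; Larsen et al., 2022). It is therefore natural to ask what such a cross-section knows about the network, the data, and the target.

Pollaci (2023) found an unexpected structure in these cross-sections. Take a network with one input, one hidden layer and a monomial activation, restrict its error to a generic 2-plane, and translate the training inputs to infinity. The complex critical values separate into three clusters, and the middle one tends to zero exactly when the network can represent the target. He reported similar clusters in deeper networks, and proposed to extend the theorem to them in order to study their representable functions.

Our first result shows that the clusters are one case of a law that holds for all datasets, with no limit taken. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the polynomial kernel of the inputs. Let $R_j$ be $\lambda_{j+1}$ plus the optimal value of kernel ridge regression with ridge $\lambda_{j+1}$. Let $D$ be the degree of the network in its parameters.

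**Theorem 1.1.** *Consider a polynomial network, with biases in all layers or in none, whose hidden widths exceed $k$. For every dataset whose kernel has rank greater than $k$, the error on a random $k$-plane has $(2D-1)^k$ critical values. With probability $1-\eta$ they form $k+1$ clusters. Cluster $j$ has $\binom kj D^j(D-1)^{k-j}$ members, all of modulus between $R_j/C$ and $CR_j$. The constant $C$ is independent of the dataset and of the hidden widths.*

Theorem 3.1 is the precise version. It also covers small rank and shows that saddles of high index have high error. For odd $D$, it gives the best error attainable by training in a random $k$-plane, which is of order $R_k$.

The law limits what clusters can say about representability, because all targets in the linear span of the network produce the same clusters. Our second result gives the exact answer in Pollaci's setting, where only the first layer has no bias.

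**Theorem 1.2.** *Consider a network with one input, one output, activation $x^r$, and $l$ hidden layers of width greater than $k$. Under translation of the data, the critical values on a generic $k$-plane form clusters of explicit sizes and growth rates. These rates decide the representability of polynomial targets if and only if $k\ge r^{l-1}$.*

Thus 2-planes suffice only when $l=1$ or $l=r=2$. The precise statements are Theorem 4.1 and Corollary 4.3.

### 1.1. Overview

Section 2 fixes notation. Section 3 presents the ridge law and its consequences, and Section 4 treats translated datasets. Section 5 compares the results with earlier work, and Section 6 states their limits. The main text outlines the proofs of the two theorems. The complete proofs are in Appendices A, B and C.

## 2. Neural Networks

### 2.1. Polynomial Networks

Fix $l\ge1$, $r\ge2$, layer sizes $(p,h_1,\dots,h_l,q)$, and the activation $\rho(x)=x^r$. Put $h:=\min_i h_i$. A tuple of parameters $\theta\in\Theta$ consists of affine maps $A_0,\dots,A_l$, and defines
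$$\mathcal N(\theta)=A_l\circ\rho\circ\cdots\circ\rho\circ A_0 .$$
The network is *without bias* if all $A_i$ are linear. It has *full bias* if all are allowed to be affine. It has *inner bias* if only $A_0$ is required to be linear, which is Pollaci's convention for networks with bias.

Let $V$ be the linear span of the image of $\mathcal N$, with the Euclidean norm on coefficients. Without bias, $V$ consists of $q$-tuples of forms of degree $r^l$. With full bias, it consists of $q$-tuples of polynomials of degree at most $r^l$. For $q=1$, its dimension is the *intrinsic dimension* of Venturi et al. (2019) and Pollaci (2023).

A function is *representable* if it lies in the image of $\mathcal N$, and $\mathcal N$ is *filling* if this image is $V$. As a polynomial map $\Theta\to V$, the network has degree
$$D:=1+r+\cdots+r^l .$$

### 2.2. Training

A training dataset $\mathcal T$ is a finite nonempty subset of $\mathbb R^p\times\mathbb R^q$. Its mean squared error is a nonnegative quadratic polynomial on $V$. In suitable orthonormal coordinates $y_1,y_2,\dots$, it reads
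$$err_{\mathcal T}(y)=\frac1{|\mathcal T|}\sum_{(x,o)\in\mathcal T}|y(x)-o|^2=\varepsilon+\sum_{i=1}^n\lambda_i(y_i-\alpha_i)^2,\tag{1}$$
with $\lambda_1\ge\dots\ge\lambda_n>0$ and $\varepsilon\ge0$. We call $n$ the *rank* of $\mathcal T$, and put $\lambda_i=0$ for $i>n$. The positive $\lambda_i$ are the nonzero eigenvalues of the kernel matrix of the monomial features, divided by $|\mathcal T|$.

### 2.3. Cross-Sections

A *$k$-plane* is a map $z\mapsto\theta_0+Uz$ from $\mathbb R^k$ to $\Theta$, where $k\ge1$. It is *Gaussian* if $\theta_0$ and the columns of $U$ are independent standard initializations. That is, all entries are independent centered normal variables, with variance $1/\text{fan-in}$ for weights and $1$ for biases. Put
$$Y(z):=\mathcal N(\theta_0+Uz),\qquad f(z):=err_{\mathcal T}(Y(z)),$$
and extend both polynomially to $\mathbb C^k$. For $k=2$, the critical values of $f$ form the set $S_{\mathcal T}$ studied by Pollaci.

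A point where $Y_i(z)=\alpha_i$ for all $i\le n$ is critical, with value $\varepsilon$. All other critical points are called *essential*.

## 3. The Ridge Law

In this section the network is without bias or has full bias.

### 3.1. The Idea

Suppose the eigenvalues are far apart and the $\alpha_i$ are bounded. A critical point should then fit the first $j$ coordinates almost exactly, for some $j$, and be critical for $Y_{j+1}$ subject to those constraints. Its error should be of order $\lambda_{j+1}$.

For a general dataset, eigenvalues may coincide and the $\alpha_i$ may be arbitrarily large. Critical points may then lie arbitrarily far out, and the complex squares in (1) may cancel. The correct scale in all cases turns out to be
$$R_j:=\lambda_{j+1}+\min_{y\in V}\big(err_{\mathcal T}(y)+\lambda_{j+1}|y|^2\big).$$
These numbers are non-increasing in $j$, and $R_j=\varepsilon$ for $j\ge n$. We also put
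$$\mu_j:=\binom kjD^j(D-1)^{k-j}\quad(0\le j\le k),\qquad \mu_j:=0\quad(j>k).$$

### 3.2. The Ridge Theorem

**Theorem 3.1 (Ridge theorem).** *Fix $p,q,l,r,k$ and $\eta>0$. There is a constant $C\ge1$ with the following property. Take any hidden widths larger than $k$ and any dataset of rank $n\ge1$, and put $K:=\min(k,n-1)$. For a Gaussian $k$-plane, with probability at least $1-\eta$:*

1. *The essential critical points of $f$ are nondegenerate and have distinct values.*
2. *They can be partitioned into clusters $S_0,\dots,S_K$ with $|S_j|=\mu_j$ and*
$$R_j/C\le|f(z)|\le CR_j\qquad\text{for all }z\in S_j .$$
3. *Every real essential critical point of Morse index $\iota$ satisfies $f(z)\ge R_{k-\iota}/C$.*

*Remark 3.2.* The same proof applies to any distribution of planes with a density, if $C$ may depend on that distribution and on the widths.

The hypothesis $h>k$ cannot be weakened in general. Take $p=q=1$, no bias, and $h_1\le k$. A generic plane meets $\{A_0=0\}$, which gives the critical value $err_{\mathcal T}(0)$. For small nonzero targets this value is arbitrarily smaller than $R_0$.

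**Corollary 3.3 (Training in a random plane).** *In the setting of Theorem 3.1, suppose that $r$ or $l$ is even. With probability at least $1-\eta$,*
$$R_k/C\le\min_{z\in\mathbb R^k}f(z)\le C^{2k+1}R_k .$$
*Almost surely, the minimum equals $\varepsilon$ if and only if $k\ge n$.*

*Proof.* The hypothesis says that $D$ is odd. Suppose $k\ge n$, and keep only the first $n$ columns of $U$. By property (T) in Appendix A and Bézout's theorem, the equations $Y_i=\alpha_i$ for $i\le n$ have exactly $D^n$ complex solutions. One of them is real.

Suppose $k<n$. By (T), those equations have no solution, and their leading forms have no common zero except the origin. So $f$ attains its real minimum at an essential critical point. This gives the lower bound, and shows that the minimum exceeds $\varepsilon$.

Let $j\le k$ be the largest index with $j=0$ or $R_{j-1}>C^2R_j$. The critical points with $|f|\le CR_j$ are exactly those of $S_j\cup\dots\cup S_k$. This set is stable under conjugation and has odd size. It therefore contains a real point, whose value is at most $CR_j\le C^{2k+1}R_k$. ∎

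If $k<n$ and $R_{k-1}>C^2R_k$, Theorem 3.1 shows that the real points of $S_k$ are strict local minima with distinct values. All but at most one of them then lie in spurious valleys of the cross-section.

**Corollary 3.4 (Clusters do not see representability).** *In the setting of Theorem 3.1, suppose the outputs are given by a target $\psi\in V$. With probability at least $1-\eta$,*
$$\lambda_{j+1}/C\le|f(z)|\le C(1+|\psi|^2)\lambda_{j+1}\qquad\text{for all }j\le K\text{ and }z\in S_j .$$

*Proof.* Take $y=\psi$ in the definition of $R_j$. ∎

So if $\mathcal N$ is not filling, some non-representable targets have the same cluster sizes and orders of magnitude as every representable target. This holds for every choice of inputs, so no other way of moving the data can repair the test.

*Example 3.5 (Several inputs).* Take $q=1$, no bias, $k=2$ and $\psi\in V$. Write the inputs as $(x_1,x')$, and assume that no nonzero polynomial of degree at most $r^l$ vanishes at all the $x'$.

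Add $\delta$ to $x_1$. The monomial $x_1^{r^l-|b|}x'^{\,b}$ becomes $\delta^{r^l-|b|}(x'^{\,b}+o(1))$, so the eigenvalues have orders $\delta^{2(r^l-|b|)}$. For $p=2$ there are three separated clusters. For $p\ge3$ the last two merge. There are then $(D-1)^2$ values of order $\delta^{2r^l}$ and $3D^2-2D$ values of order $\delta^{2r^l-2}$.

### 3.3. Proof of Theorem 3.1 (sketch)

We first show that, for every constrained least squares problem on $V$, the non-optimal stationary points of the network have codimension at least $h$. Generic $k$-planes therefore avoid them.

Next we take an arbitrary sequence of datasets and widths. After rescaling, essential critical points converge to stationary points of such a problem. Transversality rules out both cancellation and escape to infinity, so each value has the order of some $R_j$.

Whenever $R_j/R_{j-1}\to0$, the smaller values come from a tube around a complete intersection, and excess intersection theory counts them. Compactness gives a uniform constant. See Appendices A and B.

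## 4. Translated Datasets

We now take $p=q=1$ and inner bias. Put
$$N:=r^{l-1},\qquad a_j:=r(N-j),\qquad d_j:=D-rj\qquad(0\le j\le N).$$
The space $V$ has basis $x^{a_0},\dots,x^{a_N}$. The coefficient of $x^{a_j}$ in $\mathcal N(\theta)$ has degree $d_j$ in $\theta$. Because these degrees differ, the cluster sizes change.

### 4.1. The Deep Clustering Theorem

Let $\psi$ be a real polynomial. Let $m$ be the largest exponent occurring in $\psi$ that is not one of the $a_j$, with $m=0$ if there is none. Fix at least $k+1$ distinct real inputs $x$, and let $\mathcal T_\delta$ consist of the pairs $(x+\delta,\psi(x+\delta))$.

**Theorem 4.1 (Deep clustering theorem).** *Suppose $h>k$, and fix a generic $k$-plane. For large $\delta$, the essential critical points form clusters indexed by $0\le j\le\min(k,N)$. Counted with multiplicity, cluster $j$ has*
$$\mu'_j=d_0\cdots d_{j-1}\sum_{i_0+\dots+i_j=k-j}(d_0-1)^{i_0}\cdots(d_j-1)^{i_j}$$
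*points. As $\delta\to+\infty$, each of its values is asymptotic to*
$$c\,\delta^{2(\max(a_j,m)-j)}$$
*for some $c\in\mathbb C^*$. If $k\le N$, there are no other critical points. If $k>N$, the remaining critical points share one value. It is $0$ if $m=0$, and otherwise is asymptotic to $c\,\delta^{2(m-N-1)}$ with $c>0$.*

*Example 4.2.* For $r=k=2$ and a representable target, the theorem gives:

| hidden layers | cluster sizes | orders of the values |
|---|---|---|
| 1 | 4, 6, and the value $0$ | $\delta^4,\ \delta^{-2}$ |
| 2 | 36, 70, 35 | $\delta^8,\ \delta^2,\ \delta^{-4}$ |
| 3 | 196, 390, 195 | $\delta^{16},\ \delta^{10},\ \delta^4$ |

The first row agrees with Example 4.1 of Pollaci (2023). His Theorem 4.4 is the case $l=1$, $k=2$. For $l\ge2$, the middle cluster diverges for every target.

**Corollary 4.3.** *Suppose $h>k$. The sizes and growth exponents of the clusters determine whether a polynomial target is representable if and only if $k\ge r^{l-1}$. In that case, $\psi$ is representable exactly when cluster $N$ has exponent $-2N$.*

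*Proof.* If $k<N$, the targets $0$ and $x$ give the same sizes and exponents, and only the first is representable.

If $k\ge N$, every hidden layer has at least $N+1$ neurons. For $l\ge2$, disjoint chains of neurons then realize any linear combination of the basis $(x^r+b)^N$, $b=0,\dots,N$. So $\mathcal N$ is filling, as it also is for $l=1$. Representability therefore means $m=0$, and cluster $N$ has exponent $2(m-N)$. ∎

### 4.2. Proof of Theorem 4.1 (sketch)

Gram–Schmidt orthogonalization puts the error in the form (1), with weights of order $\delta^{2(a_j-j)}$. After rescaling, each essential critical point converges to a critical point of one coefficient on a fiber of the preceding coefficients. A Chern class counts these limits, and all of them persist for large $\delta$. See Appendix C.

## 5. Related Work

The closest work is Pollaci (2023), who introduced the clusters, the translation limit, and the representability test. To our knowledge, his shallow case was the only one known. Kileel et al. (2019) studied the function spaces of deep polynomial networks. Critical points on full parameter spaces are studied by Shahverdi et al. (2024) for convolutional networks and by Arjevani et al. (2025) for shallow ones. For linear networks, a spectral description of critical values goes back to Baldi and Hornik (1989).

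The counts themselves are familiar for generic polynomials. The total $(2D-1)^k$ is the Bézout number for parametrized distance problems, and Draisma et al. (2016) express generic distance degrees as sums of polar degrees. Both $\mu_j$ and $\mu'_j$ are instances of the formula of Nie and Ranestad (2009). What we add is that networks of width $k+1$ attain these numbers, and that the numbers sort the critical values by size, uniformly in the data.

Degenerations of critical points have been studied tropically for likelihood functions (Agostini et al., 2023) and for distance problems (Di Rocco et al., 2025). Lemma C.1 is an elementary case of the flat limit asymptotics developed by Barthelmé and Usevich (2021). Lemma B.1 uses the standard conditionally Gaussian description of random networks (Matthews et al., 2018).

Larsen et al. (2022) relate the threshold dimension for random subspace training to a Gaussian width, which they estimate for quadratic wells. Corollary 3.3 gives an explicit answer for deep polynomial networks. A link between index and error was proposed by Dauphin et al. (2014), and derived in a spin glass model by Choromanska et al. (2015). Theorem 3.1 proves such a link on cross-sections, with no assumption on the data.

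## 6. Conclusions and Future Work

On planes of dimension less than the width, a linear regression problem governs the sizes of all critical values of a polynomial network. Their clusters reveal the spectrum of the data. They cannot distinguish the image of the network from its span.

The results have three limits. The constant $C$ comes from compactness and is not explicit, so Theorem 3.1 separates clusters only when the $R_j$ are far apart. For inner bias we treat only translated datasets with one input. Finally, we do not describe planes of dimension $k\ge h$. A cluster test for non-filling networks would have to use such planes, which makes them the natural next case.

## A. Generic Planes

In Appendices A and B the network is without bias or has full bias. Varieties are complex. A property is *generic* if it holds outside a proper algebraic subset, and hence for almost every real plane.

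Let $\mathcal N^\infty$ be the part of $\mathcal N$ of degree $D$ in $\theta$. It is obtained by deleting all biases except those of $A_0$. The part of $Y$ of degree $D$ is $Y^\infty(z)=\mathcal N^\infty(Uz)$.

**Definition A.1.** A *configuration* consists of real linear coordinates on $V$, integers $0\le j\le n\le\dim V$, real *centers* $\alpha_1,\dots,\alpha_n$, positive *weights* $\lambda_{j+1},\dots,\lambda_n$, and a number $\gamma\ge0$. Its objective is
$$G(y):=\gamma^2+\sum_{j<i\le n}\lambda_i(y_i-\alpha_i)^2 .$$
Let $X$ be a polynomial map into $V\otimes\mathbb C$. A point $w$ is *stationary* for $X$ if there is $\nu\in\mathbb C^n\setminus\{0\}$ with
$$X_i(w)=\alpha_i\ \ (i\le j),\qquad \nu_i=\lambda_i(X_i(w)-\alpha_i)\ \ (i>j),\qquad \sum_{i\le n}\nu_i\,dX_i(w)=0 .$$
The configuration is *pure* if $j=n$ and $\gamma=0$.

**Lemma A.2.** *For every configuration, the stationary points of $\mathcal N$ have codimension at least $h$. The same holds for $\mathcal N^\infty$.*

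*Proof.* We treat $\mathcal N$; the argument for $\mathcal N^\infty$ is identical. Let $\varphi_u(\theta)\in V\otimes\mathbb C$ be the output of neuron $u$ of the last hidden layer, multiplied by its outgoing weights. Let $\varphi_u^\infty$ be its part of degree $D$.

*Step 1: a determinant.* For $1\le s\le n$ and vectors $v_1,\dots,v_s$, let $M$ be the $n\times s$ matrix $(y_i(v_u))$. Write $M_I$ for its rows indexed by $I$, and $[s]=\{1,\dots,s\}$. Define
$$\Delta_s:=(\det M_{[s]})^2\quad(s\le j),\qquad \Delta_s:=\sum_{\substack{[j]\subseteq I\subseteq[n]\\|I|=s}}\Big(\prod_{i\in I\setminus[j]}\lambda_i\Big)(\det M_I)^2\quad(s>j).$$
If $\Delta_s\ne0$, the linear system
$$(Mb)_i=0\ \ (i\le j),\qquad \nu_i=\lambda_i(Mb)_i\ \ (i>j),\qquad M^\top\nu=0\tag{2}$$
forces $b=0$. This is clear for $s\le j$.

For $s>j$, let $M_1$ be the first $j$ rows of $M$, let $M_2$ be the others, and let $\Lambda$ be the diagonal matrix of weights. In the unknowns $(b,\nu_1,\dots,\nu_j)$, the system has matrix
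$$\begin{pmatrix}M_2^\top\Lambda M_2&M_1^\top\\M_1&0\end{pmatrix}.$$
By a Schur complement, its determinant is $(-1)^j$ times the coefficient of $t^j$ in $\det(M_2^\top\Lambda M_2+tM_1^\top M_1)$. By Cauchy–Binet, that coefficient is $\Delta_s$.

*Step 2: where it vanishes.* For $1\le s\le\min(n,h)$, let $Z_s$ be the set of $\theta$ with $\Delta_s(\varphi_{u_1},\dots,\varphi_{u_s})=0$ for all $u_1<\dots<u_s\le h$. We claim that
$$\operatorname{codim}Z_s\ge h-s+1.\tag{3}$$
Define $Z_s^\infty$ in the same way from the $\varphi_u^\infty$. It contains the cone at infinity of $Z_s$, so it suffices to prove (3) for $Z_s^\infty$.

Let $\Theta'$ be the coordinate subspace in which the network consists of $h$ disjoint chains. Chain $u$ uses neuron $u$ of each hidden layer, including its first-layer bias if there is one. Every component of the cone $Z_s^\infty$ contains the origin. Its codimension is therefore at least that of $Z_s^\infty\cap\Theta'$ in $\Theta'$.

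Suppose a component of this intersection has codimension at most $h-s$. Choose a transcendence basis of its function field among the coordinates. At most $h-s$ coordinates are omitted, so the component projects dominantly onto the parameters of some $s$ chains. Hence $\Delta_s$ vanishes identically on the outputs of $s$ chains.

The real outputs of a chain include all functions $\ell(x)^{r^l}o$, where $o\in\mathbb R^q$ and $\ell$ is linear (affine, with full bias). These span $V$. So we can choose real outputs with $\det M_{[s]}\ne0$, and then $\Delta_s>0$. This contradiction proves (3).

*Step 3: counting dimensions.* For $b\in(\mathbb C^*)^h$, let $b\cdot\theta$ multiply the outgoing weights of neuron $u$ of the last hidden layer by $b_u$. Let $B$ be the stationary set and $\tilde B:=\{(\theta,b):b\cdot\theta\in B\}$. Then $\dim\tilde B=\dim B+h$.

At a point of $\tilde B$, differentiating along these scalings gives $\sum_i\nu_iy_i(\varphi_u(\theta))=0$ for all $u\le h$. Moreover, $\mathcal N(b\cdot\theta)$ is $\sum_{u\le h}b_u\varphi_u(\theta)$ plus a term independent of $b$.

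Put $Z_0=\emptyset$, and let $s\le\min(n,h)$ be maximal with $\theta\notin Z_s$. If $s=n$ then $\nu=0$, which is excluded. So either $s=h$ or $\theta\in Z_{s+1}$. By (3), $\theta$ lies in a set of codimension at least $h-s$.

Choose $s$ neurons with $\Delta_s\ne0$. Their coefficients $b_u$ are determined by $\theta$ and the other $h-s$ coefficients, because the difference of two solutions satisfies (2). Thus $\dim\tilde B\le\dim\Theta$. ∎

From now on, assume $h>k$.

**Lemma A.3.** *Fix a configuration. For a generic $k$-plane, $Y$ has no stationary point with $G\circ Y=0$, and $Y^\infty$ has no nonzero stationary point with $G\circ Y^\infty=0$.*

*Proof.* Let $B$ be the closure of the union of two stationary sets of $\mathcal N$: that of the given configuration, and that of the pure configuration with centers $\alpha_1,\dots,\alpha_j$. By Lemma A.2, a generic plane misses $B$.

Outside $B$, the equations $\mathcal N_i=\alpha_i$ for $i\le j$ have independent differentials, and define a manifold $E'$. Let $E\subseteq E'$ be the set where $G\circ\mathcal N=0$ and $\mathcal N_i\ne\alpha_i$ for some $j<i\le n$. Along $E$, the differential of $G\circ\mathcal N$ is independent of the other $j$, since no point of $E$ is stationary.

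The map $(\theta_0,U,z)\mapsto\theta_0+Uz$ is a submersion. By generic smoothness, a generic plane is transverse to $E'$ and $E$. Now take a stationary point of $Y$ with $G\circ Y=0$. If $\nu_i=0$ for all $i>j$, it violates transversality to $E'$. Otherwise it violates transversality to $E$.

For $Y^\infty$, use $\mathcal N^\infty$ and the map $(U,z)\mapsto Uz$, which is a submersion for $z\ne0$. ∎

For a pure configuration we have $G=0$, and the lemma says:

**(T)** *The differentials $dX_1,\dots,dX_j$ are independent wherever $X_i=\alpha_i$ for all $i\le j$. Here $X=Y$ on $\mathbb C^k$, or $X=Y^\infty$ on $\mathbb C^k\setminus\{0\}$.*

In the next lemma, $\mathbb P^k$ has coordinates $(z_0,z)$, gradients are taken in $z$ only, and norms of forms are evaluated on unit vectors.

**Lemma A.4.** *Let $g=(g_1,\dots,g_j)$ be forms of degree $D$ whose gradients are independent at every point of $F=\{g=0\}\subseteq\mathbb P^k$. There are $\beta,c,c'>0$ with the following property. Let $g'$ be forms of degree $D$ whose coefficients are within $c$ of those of $g$. Let $\lambda_1\ge\dots\ge\lambda_j>0$, and let $v$ be a $k$-tuple of forms of degree $2D-1$ with $|v|\le c\lambda_j$. Put*
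$$O:=\{|g|<\beta\},\qquad s:=\sum_{i\le j}\lambda_ig_i'\nabla g_i'+v .$$
*Then every zero of $s$ in $O$ satisfies $c'\lambda_j|g'|\le|v|$. If $s$ has finitely many zeros outside $O$, their number with multiplicity is $\sum_{i<j}\mu_i$.*

*Proof.* Choose $\beta$ so that the gradients are independent on $\{|g|\le\beta\}$. For small $c$ and $c'$, we have $|\sum\lambda_ig_i'\nabla g_i'|\ge c'\lambda_j|g'|$ on this compact set. This gives the first claim. After decreasing $c$, it also shows that $s$ has no zero on $\{|g|=\beta\}$.

View $s$ as a section of $\mathcal O(2D-1)^{\oplus k}$. The allowed pairs $(g',v)$ form a convex set. By homotopy invariance, the intersection number of $s$ with the zero section over $O$ can be computed at $(g,0)$.

There the zero scheme in $O$ is $F$, which is smooth with normal bundle $\mathcal O(D)^{\oplus j}$. The excess intersection formula (Fulton, 1998, Proposition 9.1.1 and Chapter 11) gives its contribution as
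$$\int_F\frac{(1+(2D-1)H)^k}{(1+DH)^j},$$
where $H$ is the hyperplane class. Expand the numerator as $\sum_i\binom ki(1+DH)^i((D-1)H)^{k-i}$. Terms with $i<j$ vanish because $\dim F=k-j$, and each other term gives $\mu_i$. If $j>k$, then $F$ is empty and contributes $0$. Now subtract from the total $(2D-1)^k=\sum_i\mu_i$. ∎

**Lemma A.5.** *Fix a dataset of rank $n\ge1$, and let $g_i$ be the degree $D$ homogenization of $Y_i-\alpha_i$. For a generic plane, every zero of $\sum_i\lambda_ig_i\nabla g_i$ at infinity satisfies $g_1=\dots=g_n=0$. The essential critical points are nondegenerate, have distinct values, and number $\sum_{i<n}\mu_i$.*

*Proof.* Any other zero at infinity is stationary for $Y^\infty$, for the configuration with $j=0$, zero centers and $\gamma=0$. Euler's identity gives $G\circ Y^\infty=0$ there, contrary to Lemma A.3.

Put $L=err_{\mathcal T}\circ\mathcal N$. By Lemma A.2, on a generic plane $\nabla L\ne0$ at every essential critical point of $f$. Where $\nabla L\ne0$, the map $(\theta_0,U,z)\mapsto U^\top\nabla L(\theta_0+Uz)$ is a submersion: vary $U$ with $\theta_0+Uz$ fixed. Generic smoothness gives nondegeneracy.

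The essential critical points are thus locally holomorphic functions of the plane. The value at such a point $z$ has differential $\nabla L\cdot(d\theta_0+dU\,z)$, which determines $z$. So distinct points generically have distinct values. The count follows from (T) and Lemma A.4 with $j=n$. ∎

## B. Proof of Theorem 3.1

Part 1 holds almost surely by Lemma A.5. For the other parts, put
$$t_j:=\Big(1+\sum_{i\le j}\alpha_i^2\Big)^{1/2},\qquad c_j:=\varepsilon+\sum_{j<i\le n}\lambda_i\alpha_i^2 .$$
Ridge regression with ridge $\lambda$ has optimal value $\varepsilon+\sum_i\alpha_i^2\lambda_i\lambda/(\lambda_i+\lambda)$. Hence, up to a factor $2$,
$$R_j\asymp\lambda_{j+1}t_j^2+c_j,\qquad R_{j-1}\asymp\lambda_jt_j^2+c_j.\tag{4}$$
The second estimate is the first one at $j-1$, rearranged. Here $\asymp$ means that the ratio is bounded above and below by positive constants.

### B.1. Passing to a Limit

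**Lemma B.1.** *Take a sequence of architectures in which each hidden width is constant or tends to infinity. For Gaussian planes, the polynomial maps $Y$ converge in law. The limit law is absolutely continuous with respect to the law of $Y$ for one fixed architecture with $h>k$.*

*Proof.* View the preactivations $g_u$ of hidden layer $i$ as polynomials in $(z,x)$, and set $z_0=1$. Given them, the preactivations of the next layer are independent centered Gaussian polynomials with covariance
$$\Sigma_i=\sum_{a=0}^k\Big(\frac1{h_i}\sum_{u=1}^{h_i}(z_ag_u^r)^{\otimes2}+z_a^{\otimes2}\Big).$$
The last term is absent without bias. The covariance $\Sigma_0$ of the first layer is fixed. By induction and the law of large numbers, this Markov chain converges in law. In the limit, the average becomes a conditional expectation whenever $h_i\to\infty$.

Let $E_i$ be the range of $\Sigma_i$. For an infinite layer, $E_i$ is spanned by the $z_ag^r$ with $g\in E_{i-1}$, together with the $z_a$ if there are biases. Almost surely, a sufficiently large fixed finite width gives the same span. Replace each infinite width by such a width, larger than $k$.

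Centered Gaussian measures with the same support have the same null sets. So, in both chains, the null sets of $E_i$ given $\Sigma_{i-1}$ depend only on $E_{i-1}$, and they agree. By induction, the two laws of $E_l$ have the same null sets, and then so do the two laws of $Y$. ∎

Suppose the theorem is false. Then there is a sequence of widths and datasets, indexed by $\tau$, for which the conclusion with $C=\tau$ fails with probability greater than $\eta$. We suppress $\tau$ from the notation.

Pass to a subsequence along which Lemma B.1 applies, $n$ is constant, the orthonormal coordinates in (1) converge, and all ratios $\lambda_i/\lambda_{i'}$ $(i,i'\le n)$ and $R_j/R_{j-1}$ $(1\le j\le K)$ converge in $[0,\infty]$.

For $j<n$, let $j^+$ be the last index with $\lim\lambda_{j^+}/\lambda_{j+1}>0$. Consider the vectors
$$\mathbf u_j=(\alpha_1,\dots,\alpha_j,0)\quad(j\le n),\qquad \mathbf v_j=\big(\alpha_1,\dots,\alpha_{j^+},\sqrt{c_{j^+}/\lambda_{j+1}}\big)\quad(j<n).$$
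We may assume that each converges, or tends to infinity with a converging direction. Read its limit, or its limit direction, as the centers and the number $\gamma$ of a configuration in the limit coordinates. For $\mathbf u_j$ the configuration is pure. For $\mathbf v_j$ it has indices $(j,j^+)$ and weights $\lim\lambda_i/\lambda_{j+1}$. Add the same configurations with the zero vector. This is a finite list, independent of the planes.

By Skorokhod's representation theorem, we may assume that $Y\to\bar Y$ almost surely. Almost surely, each $Y$ satisfies Lemma A.5 for its own dataset. By Lemma B.1, $\bar Y$ almost surely satisfies Lemma A.3 for the finite list. Fix such an outcome.

Since $\bar Y^\infty$ is homogeneous, its property in Lemma A.3 is preserved when the centers and $\gamma$ are multiplied by a common positive number. We obtain:

**(G)** *Suppose $t\equiv1$ and $X=\bar Y$, or $t\to\infty$ and $X=\bar Y^\infty$. Then $X$ satisfies Lemma A.3 for every configuration given by a finite subsequential limit of $\mathbf u_j/t$ or $\mathbf v_j/t$.*

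We will prove parts 2 and 3 for all large $\tau$, with a constant depending only on the outcome. Dominated convergence then makes the failure probability tend to zero, which is the required contradiction.

### B.2. The Size of a Critical Value

Take essential critical points $z$, one for each index in some subsequence. After passing to a further subsequence, one of the following holds.

- The points $z$ converge. Put $\sigma=1$ and $X=\bar Y$.
- We have $|z|\to\infty$, and $z/|z|$ converges. Put $\sigma=|z|$ and $X=\bar Y^\infty$.

Put $t=\sigma^D$ and $\zeta=\lim z/\sigma$. The maps $w\mapsto Y(\sigma w)/t$ converge to $X$. Define
$$e_i:=\frac{Y_i(z)-\alpha_i}{t},\qquad \xi_i:=\frac{\sigma\nabla Y_i(z)}{t}\longrightarrow\nabla X_i(\zeta).$$
Then
$$\sum_{i\le n}\lambda_ie_i\xi_i=0,\qquad f(z)=\varepsilon+t^2\sum_{i\le n}\lambda_ie_i^2.\tag{5}$$
We may assume that each $|e_i|$ converges in $[0,\infty]$. The *level* of the sequence is the largest $J\in\{0,\dots,n\}$ such that $e_1,\dots,e_J\to0$.

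**Lemma B.2.** *The level satisfies $J\le K$. Along a further subsequence, $|f(z)|\asymp R_J$.*

*Proof.* For $i\le J$ we have $\alpha_i/t\to X_i(\zeta)$, so $t_J=O(t)$. By (G), the vectors $\nabla X_1(\zeta),\dots,\nabla X_J(\zeta)$ are independent. Hence $J\le k$. For every $j\le J$, equation (5) gives
$$\max_{i\le n}|\lambda_ie_i|=O\Big(\max_{j<i\le n}|\lambda_ie_i|\Big)=O\big(\lambda_{j+1}+\sqrt{\lambda_{j+1}c_j}/t\big).\tag{6}$$
If $J=n$, all $e_i$ would eventually vanish, and $z$ would not be essential. So $J\le K$.

By (6), the terms with $i\le J$ contribute $o(\lambda_{J+1}t^2+c_J)$ to $f(z)$. Passing to a subsequence leaves two cases.

*Case 1: $\lambda_{J+1}t^2=o(c_J)$.* Expanding the remaining squares gives $f(z)=(1+o(1))c_J$. Since $t_J=O(t)$, equation (4) gives $R_J\asymp c_J$.

*Case 2: $c_J=O(\lambda_{J+1}t^2)$.* The vector $\mathbf v_J/t$ is bounded, and by (6) so is $(\lambda_ie_i/\lambda_{J+1})_i$. We may assume that both converge. The first limit defines a configuration, with objective $G$. Call the second limit $\nu$.

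For $i>J^+$ we have $\nu_i=0$, because $\lambda_i/\lambda_{J+1}\to0$ and $\lambda_i|\alpha_i|\le\sqrt{\lambda_ic_J}$. By the definition of the level, $\nu_{J+1}\ne0$. So (5) shows that $\zeta$ is stationary for $X$. The same estimates give
$$\varepsilon+t^2\sum_{i>J^+}\lambda_ie_i^2=c_{J^+}+o(\lambda_{J+1}t^2),\qquad\text{and hence}\qquad\frac{f(z)}{\lambda_{J+1}t^2}\longrightarrow G(X(\zeta)).$$
This limit is nonzero by (G). Thus $|f(z)|\asymp\lambda_{J+1}t^2$, while $R_J=O(\lambda_{J+1}t^2)$ by (4).

It remains to exclude $R_J=o(\lambda_{J+1}t^2)$ along a subsequence. In that event, (4) gives $t\to\infty$ and $\mathbf v_J/t\to0$. So $X$ is homogeneous, and the centers and $\gamma$ vanish. Euler's identity yields
$$0=\sum_i\nu_i\nabla X_i(\zeta)\cdot\zeta=D\sum_i\nu_iX_i(\zeta)=D\,G(X(\zeta)),$$
a contradiction. ∎

### B.3. Counting at a Gap

Call $j\in\{1,\dots,K\}$ a *gap* if $R_j/R_{j-1}\to0$. By (4), a gap satisfies
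$$\lambda_{j+1}=o(\lambda_j),\qquad c_j=o(\lambda_jt_j^2).\tag{7}$$

**Lemma B.3.** *Let $j$ be a gap. For large $\tau$, the essential critical points can be divided into outer and inner points, with exactly $\sum_{i<j}\mu_i$ outer points. Sequences of outer points have level less than $j$. Sequences of inner points have level at least $j$.*

*Proof.* Put $\bar t=1$ if $t_j$ is bounded, and $\bar t=t_j$ otherwise. Let $g_i'$ be the degree $D$ homogenization of
$$w\mapsto\big(Y_i(\bar t^{1/D}w)-\alpha_i\big)/\bar t .$$
The tuple $g'=(g_1',\dots,g_j')$ converges to some $g$, which satisfies the hypothesis of Lemma A.4. At finite points this follows from (G); note that if $\bar t\to\infty$, the limit centers are not all zero, so $w\ne0$. At infinity it follows from the pure configuration with zero centers.

By (7), the tuple $v=\sum_{i>j}\lambda_ig_i'\nabla g_i'$ has norm
$$O\big(\lambda_{j+1}+\sqrt{\lambda_{j+1}c_j}/t_j\big)=o(\lambda_j).$$
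So Lemma A.4 applies for large $\tau$. Call an essential critical point inner if it lies in $O$, and outer otherwise. The common zeros of all the $g_i'$ lie in $O$. By Lemma A.5, the zeros outside $O$ are therefore nondegenerate essential critical points. This gives the count.

At the point corresponding to $z$, we have
$$|g'|\asymp\frac{t}{t+t_j}\,|(e_1,\dots,e_j)| .$$
For outer points this is bounded away from zero, so the level is less than $j$. For inner points it tends to zero by Lemma A.4. Then $t_j=O(t)+o(t+t_j)$, so $t_j=O(t)$, and hence $e_1,\dots,e_j\to0$. ∎

### B.4. End of the Proof

There is a constant $C'$ such that the following hold for all large $\tau$.

- Every essential critical point satisfies $R_K/C'\le|f|\le C'R_0$.
- At each gap $j$, the outer points satisfy $|f|\ge R_{j-1}/C'$, and the inner points satisfy $|f|\le C'R_j$.

Indeed, a sequence of violations with $C'\to\infty$ would contradict Lemmas B.2 and B.3.

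Sort the essential critical points by decreasing $|f|$. Cut the list into blocks $S_0,\dots,S_K$ of sizes $\mu_0,\dots,\mu_K$, which is possible by Lemma A.5. Let $j'\le j<j''$, where $j'$ and $j''$ are consecutive among $0$, the gaps, and $K+1$. On $S_j$, the bounds above give
$$R_{j''-1}/C'\le|f|\le C'R_{j'} .$$
No gap lies strictly between $j'$ and $j''$, so both bounds have the order of $R_j$. This proves part 2.

For part 3, take a sequence of real essential critical points of Morse index $\iota$ and level $J$. Let $j$ be the largest gap not exceeding $J$, or $0$ if there is none. Then $f(z)\asymp R_J\asymp R_j$ along a subsequence, so it suffices to prove $j\le k-\iota$. Assume $j>0$.

The Hessian of $w\mapsto f(\sigma w)/(2t^2)$ at $z/\sigma$ is
$$\sum_i\lambda_i\xi_i\xi_i^\top+O\big(\max_i|\lambda_ie_i|\big).$$
By (6), (7) and $t_j=O(t)$, the error term is $o(\lambda_j)$. On the span of $\xi_1,\dots,\xi_j$, the first term is at least a fixed positive multiple of $\lambda_j$. So the Hessian is positive definite on a subspace of dimension $j$, and $\iota\le k-j$. This completes the proof of Theorem 3.1. ∎

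## C. Proof of Theorem 4.1

Indices now start at $0$. Let $\mathcal N_i$ and $Y_i$ be the coefficients of $x^{a_i}$ in $\mathcal N$ and $Y$.

### C.1. Transversality

Give each parameter weight $1$, and give $x$ weight $-1$. The output has weight at most $1+r+\dots+r^{l-1}$, so $\deg\mathcal N_i\le d_i$. Let $\mathcal N_i^\infty$ and $Y_i^\infty$ be the parts of degree $d_i$.

For $l\ge2$, the map $\mathcal N^\infty$ is the network with all biases deleted except those of $A_1$. Its chains, with these biases included, produce the functions $(x^r+b)^N$, which span $V$. For a pure configuration in the coordinates above, $\Delta_s$ is the square of a single minor. Its leading part is obtained by taking leading parts coordinatewise. So the proof of Lemma A.2 applies to these configurations unchanged.

For $l=1$, that proof handles the single constraint on $\mathcal N_0$. The coordinate $\mathcal N_1$ is the output bias, which does not occur in $\mathcal N_0$. Adding it as a second constraint therefore creates no new stationary points.

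The proof of Lemma A.3 now gives (T) for $Y_0,\dots,Y_{j-1}$ and for their leading parts. This holds for any fixed real centers and a generic plane. We will use only finitely many centers.

### C.2. The Error in Triangular Form

Let $n_0:=\min(N,|\mathcal T_\delta|-1)$. Orthogonalize $x^{a_0},\dots,x^{a_{n_0}}$, in this order, for the empirical inner product of $\mathcal T_\delta$. Call the results $Q_0,\dots,Q_{n_0}$.

**Lemma C.1.** *For large $\delta$,*
$$f=\varepsilon+\sum_{i=0}^{n_0}\lambda_i(y_i-\alpha_i)^2,$$
*where $y_i$ is a polynomial in $z$ of degree at most $d_i$ that converges to $Y_i$. Moreover:*

1. *$\lambda_i$ is asymptotic to a positive multiple of $\delta^{2(a_i-i)}$.*
2. *$\alpha_i$ converges if $m\le a_i$. Otherwise it is asymptotic to a nonzero multiple of $\delta^{m-a_i}$.*
3. *$\varepsilon=0$ if $m=0$ or $|\mathcal T_\delta|\le N+1$. Otherwise $\varepsilon$ is asymptotic to a positive multiple of $\delta^{2(m-N-1)}$.*

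*Proof.* Let $i\le N+1$ with $i<|\mathcal T_\delta|$, and put $\pi_i(b)=\prod_{s<i}(b-a_s)$. Interpolate the function $b\mapsto(1+x/\delta)^b$ at $a_0,\dots,a_{i-1}$. The remainder formula gives, on the original inputs,
$$(x+\delta)^b\equiv\pi_i(b)\,\delta^{b-i}\big(x^i/i!+o(1)\big)$$
modulo the span of the $(x+\delta)^{a_s}$ with $s<i$. The same formula at smaller indices shows that this span tends to the polynomials of degree less than $i$. The component of $(x+\delta)^b$ orthogonal to the span is therefore
$$\pi_i(b)\,\delta^{b-i}\big(P_i/i!+o(1)\big),\tag{8}$$
where $P_i$ is the monic orthogonal polynomial of degree $i$ for the original inputs. It has positive norm.

Take $\lambda_i=\|Q_i\|^2$, and let $y_i$ and $\alpha_i$ be the coefficients of $Y(z)$ and $\psi$ along $Q_i$. By (8), the coefficient of $x^b$ along $Q_i$ is
$$\frac{\pi_i(b)}{\pi_i(a_i)}\,\delta^{b-a_i}(1+o(1)).$$
In particular, $y_i=Y_i+\sum_{s>i}o(1)Y_s$. Claims 1 and 2 follow from these formulas. If $m=0$ or $|\mathcal T_\delta|\le N+1$, some element of $V$ fits the data. Otherwise claim 3 follows from (8) with $i=N+1$. ∎

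For $\sigma\ge1$, put
$$g_i(w):=\frac{y_i(\sigma w)-\alpha_i}{\sigma^{d_i}},\qquad\Lambda_i:=\lambda_i\sigma^{2d_i},\qquad W_i:=\Lambda_i\Big(1+\frac{|\alpha_i|}{\sigma^{d_i}}\Big).$$
Then $f(\sigma w)=\varepsilon+\sum_i\Lambda_ig_i(w)^2$. The degrees $d_i$ decrease. By Lemma C.1, the growth exponents of $\lambda_i$ and of $\lambda_i(1+|\alpha_i|)$ strictly decrease. Therefore
$$W_{i+1}/W_i\to0\quad\text{uniformly in }\sigma\ge1.\tag{9}$$

### C.3. The Limit Problems

For $0\le j\le n_0+1$, define a scale $\sigma_j$ and a map $X$ as follows. If $\alpha_0,\dots,\alpha_{j-1}$ are bounded, put $\sigma_j=1$ and $X=Y$. Otherwise put $\sigma_j=\max_{i<j}|\alpha_i|^{1/d_i}$ and $X=Y^\infty$.

The limits $\bar\alpha_i=\lim\alpha_i/\sigma_j^{d_i}$ exist for $i<j$. In the second case they are not all zero. Choose the plane so that (T) holds for these centers and for zero centers, for every $j$.

For $j\le\min(k,N)$, let $\mathcal P_j$ be the scheme of critical points of $X_j$ on the fiber $\{X_i=\bar\alpha_i,\ i<j\}$. We claim that it is finite, of length $\mu_j'$.

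By (T), the homogenized equations of the fiber define a smooth complete intersection $F\subseteq\mathbb P^k$, on which their gradients in $z$ are independent. The homogenized gradient of $X_j$ is a section of the bundle
$$\Big(\mathcal O_F^{\oplus k}\Big/\bigoplus_{i<j}\mathcal O_F(1-d_i)\Big)\otimes\mathcal O_F(d_j-1),$$
of rank $k-j$. Its affine zero scheme is $\mathcal P_j$. A zero at infinity would be a point $\zeta\ne0$ with
$$Y_i^\infty(\zeta)=0\ \ (i<j),\qquad dY_j^\infty(\zeta)\in\operatorname{span}\{dY_i^\infty(\zeta):i<j\}.\tag{10}$$
Euler's identity would give $Y_j^\infty(\zeta)=0$, contradicting (T) with $j+1$ zero centers.

The zero scheme thus misses a hyperplane, so it is finite. Its length is the top Chern number of the bundle. As in Nie and Ranestad (2009), this is $d_0\cdots d_{j-1}$ times the coefficient of $H^{k-j}$ in $\prod_{i\le j}(1-(d_i-1)H)^{-1}$, which equals $\mu'_j$.

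### C.4. Each Limit Problem Gives a Cluster

Take $\sigma=\sigma_j$. If $m\le a_j$, then $\sigma=1$ and $g_j$ converges. Its limit does not vanish on $\mathcal P_j$, by (T) with $j+1$ constraints. If $m>a_j$, then $|\alpha_j|/\sigma^{d_j}\to\infty$, because $a_i>a_j$ and $d_i>d_j$ for $i<j$. In both cases, $|\Lambda_jg_j|\asymp W_j$ near $\mathcal P_j$.

Introduce variables $\omega_i=\Lambda_ig_i/(\Lambda_jg_j)$ for $i<j$. Near $\mathcal P_j$, the critical equations become
$$g_i=\omega_i\frac{\Lambda_jg_j}{\Lambda_i}\quad(i<j),\qquad\sum_{i<j}\omega_i\nabla g_i+\nabla g_j+\sum_{i>j}\frac{\Lambda_ig_i}{\Lambda_jg_j}\nabla g_i=0.\tag{11}$$
For $i<j$ we have $\Lambda_i\asymp W_i$. By (9), system (11) converges locally uniformly to the Lagrange system defining $\mathcal P_j$. The total multiplicity of isolated zeros is preserved under small holomorphic perturbations. So (11) has exactly $\mu'_j$ solutions near those of the Lagrange system. They are essential, since $g_j\ne0$.

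At these solutions,
$$f=(1+o(1))\,\lambda_j(y_j-\alpha_j)^2 .$$
The terms with $i<j$ are negligible because $\omega_i$ is bounded and $g_i\to0$. A term with $i>j$ is $O(\Lambda_i+\lambda_i\alpha_i^2)$. By Lemma C.1, both this and $\varepsilon$ are $o(\Lambda_j+\lambda_j\alpha_j^2)$.

If $m\le a_j$, the factor $y_j-\alpha_j$ has a nonzero limit. If $m>a_j$, it is asymptotic to $-\alpha_j$. In both cases we obtain the asymptotics stated in the theorem.

### C.5. There Are No Other Clusters

Take essential critical points $z$ along a sequence $\delta\to\infty$. Pass to a subsequence, and choose $\sigma=1$ or $\sigma=|z|$ as in Appendix B.2, so that $z/\sigma\to\zeta$. We may assume that each $|g_i(z/\sigma)|$ converges in $[0,\infty]$. Let $j$ be the first index with nonzero limit, or $n_0+1$ if there is none.

The ratios $\alpha_i/\sigma^{d_i}$ are bounded for $i<j$, so $\sigma_j=O(\sigma)$. Along a further subsequence, either $\sigma\asymp\sigma_j$ or $\sigma_j/\sigma\to0$. In the first case, replace $\sigma$ by $\sigma_j$. In the second case, $\zeta\ne0$ and the limit centers vanish.

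In both cases, (T) shows that the first $j$ limit gradients are independent. Hence $j\le k$. Also $j\le n_0$, since otherwise the critical equation would force all $g_i$ to vanish.

We have $|\Lambda_jg_j|\asymp W_j$ at these points. So (9) and the last equation of (11) show that the multipliers $\omega_i$ converge. If $\sigma_j/\sigma\to0$, the limit satisfies (10), which is impossible. Otherwise it solves the Lagrange system of $\mathcal P_j$, and the points eventually belong to the cluster constructed in Appendix C.4. Different clusters have different values of $j$, so they are disjoint for large $\delta$.

It remains to consider the non-essential critical points, where all $g_i$ vanish. If $k\le N$, then $n_0\ge k$. A sequence of such points would give $n_0+1>k$ independent limit gradients by the argument above, so none exist for large $\delta$.

If $k>N$, the limit equations for $j=N+1$ define a nonempty subvariety of $\mathbb P^k$. By (T), it is smooth and transverse to the hyperplane at infinity, so it has an affine point. By the implicit function theorem, a solution persists for large $\delta$. The value $\varepsilon$ is therefore attained, and Lemma C.1 gives its behavior. This completes the proof of Theorem 4.1. ∎
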